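# A Simple Recurrence for String Kernels Based on Variable-Length-Don't-Care Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *VLDC kernel* of two strings is the number of variable-length-don't-care patterns $\star w_1\star\cdots\star w_k\star$ that match both. Narisawa et al. showed that it is computable in $O(n^5)$ time and space for strings of length at most $n$, using the product of two index automata. We give a short, self-contained proof by a recurrence on pairs of suffixes. It needs only a table and naive string comparison, and it yields the stronger bounds of $O(n^4)$ time and $O(n^3)$ space. The same argument gives polynomial algorithms for the three weighted versions of the kernel.

## 1 Introduction

String kernels allow a classifier to compare texts through the patterns they share. Substrings and subsequences are the usual choices of pattern [1]. A *variable-length-don't-care* (*VLDC*) pattern generalizes both, since it asks for several substrings to occur in a given order. For example, $\star ab\star ba\star$ matches $abcba$ but not $bacab$.

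Narisawa, Bannai, Hatano, Inenaga and Takeda [2] introduced the kernel that counts the VLDC patterns common to two strings. Their main result [2, Theorem 2] is that it can be computed in $O(n^5)$ time and space. Their proof, the only one we know of, rests on the *wildcard DAWG*, the minimal automaton for the patterns matching a string. The quadratic size bound and the construction algorithm for this automaton are taken from Inenaga et al. [3, 4]. The proof then forms the product of two such automata and counts the paths whose labels have the required form.

In this paper, we prove the theorem directly from the definition. Grouping the common patterns by their first block expresses the kernel as a sum of kernel values of suffixes. When the first character of one string is deleted, all but at most $n$ terms of this sum stay the same. These two observations give the algorithm. No automaton, index structure or outside result is used, and the bounds improve to $O(n^4)$ time and $O(n^3)$ space.

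Both observations have well-known precedents. Matching each piece of a pattern as far left as possible is folklore. It underlies the subsequence automaton [5], VLDC pattern matching [6], and the wildcard DAWG itself. Splitting on the first symbol, and adding one character while subtracting what has already been counted, are standard ways to count distinct subsequences. The closest earlier work in method is that of Elzinga, Rahmann and Wang [7], who count distinct common subsequences by dynamic programming. Our contribution is to apply these devices to whole blocks instead of single characters.

## 2 Preliminaries

### 2.1 VLDC Patterns

Let $\Sigma$ be a finite alphabet, $\varepsilon$ the empty string, and $\star\notin\Sigma$ the wildcard. As in [2], $\Pi'$ denotes the set of patterns
$$p=\star w_1\star\cdots\star w_k\star \qquad (k\ge 0,\ w_i\in\Sigma^+),$$
where $k=0$ gives $p=\star$. We call $w_1,\dots,w_k$ the *blocks* of $p$. The pattern $p$ *matches* $x\in\Sigma^*$, written $p\preceq x$, if $x=u_0w_1u_1\cdots w_ku_k$ for some $u_0,\dots,u_k\in\Sigma^*$. Put $P(x)=\{p\in\Pi'\mid p\preceq x\}$.

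**Definition 1.** *For $x\in\Sigma^*$ and $w\in\Sigma^+$, let $x/w$ be the suffix of $x$ that follows the leftmost occurrence of $w$ in $x$. If $w$ is not a substring of $x$, let $x/w=\bot$.*

For instance, $abbab/ab=bab$, $abbab/bab=\varepsilon$ and $abbab/aa=\bot$.

### 2.2 Model of Computation

Operations on characters and positions take constant time. Kernel values can be exponentially large, so, as in [2], we charge $O(n)$ time to add or subtract $O(n)$-bit integers and $O(n)$ space to store one. Our bounds do not depend on $|\Sigma|$.

## 3 VLDC Kernels

The following kernels are due to Narisawa et al. [2, Definitions 4–7].

**Definition 2 (VLDC Kernel).** *For $s,t\in\Sigma^*$, let $K(s,t)=|P(s)\cap P(t)|$.*

By convention, $K$ is $0$ when either argument is $\bot$.

**Definition 3 (Weighted VLDC Kernels).** *Fix $\lambda>1$, and give a pattern with blocks $w_1,\dots,w_k$ the weight $\sum_i\lambda^{|w_i|}$. Let $K'(s,t)$ be the total weight of the patterns in $P(s)\cap P(t)$. For integers $\ell,r\ge1$, the kernel $K''_\ell(s,t)$ restricts this total to patterns of length at most $\ell$, wildcards included, and $K'''_r(s,t)$ restricts it to patterns with at most $r+1$ blocks.*

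## 4 Algorithms to Compute VLDC Kernels

We begin by grouping the common patterns by their first block.

**Lemma 1.** *For all $x,y\in\Sigma^*$,*
$$K(x,y)=1+\sum_{w\in\Sigma^+}K(x/w,\;y/w).\tag{1}$$

*Proof.* The pattern $\star$ contributes $1$. Every other pattern is uniquely of the form $\star wq$ with $w\in\Sigma^+$ and $q\in\Pi'$. We claim that
$$\star wq\preceq x\iff x/w\ne\bot\ \text{ and }\ q\preceq x/w.$$
The left side says that $x=uwv$ for some $u,v$ with $q\preceq v$. Such a $v$ is a suffix of $x/w$, and the initial $\star$ of $q$ absorbs the extra characters, so $q\preceq x/w$. For the converse, take $v=x/w$.

The same equivalence holds for $y$. Hence exactly $K(x/w,y/w)$ common patterns have first block $w$. $\square$

The next theorem contains Theorem 2 of [2].

**Theorem 1.** *If $|s|,|t|\le n$, then $K(s,t)$ can be computed exactly in $O(n^4)$ time and $O(n^3)$ space.*

*Proof.* Let $x\neq\varepsilon$, and let $x'$ be $x$ without its first character. Unless $w$ is a prefix of $x$, every occurrence of $w$ in $x$ lies within $x'$, so $x/w=x'/w$. Subtracting (1) for $(x',y)$ from (1) for $(x,y)$ therefore gives
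$$K(x,y)=K(x',y)+\sum_{\substack{w\text{ prefix of }x\\ w\ne\varepsilon}}\Bigl(K(x/w,\,y/w)-K(x'/w,\,y/w)\Bigr).\tag{2}$$

Starting from $K(\varepsilon,y)=1$, use (2) to tabulate $K(x,y)$ for all suffixes $x$ of $s$ and $y$ of $t$, in increasing order of $|x|$. Suffixes are represented by their lengths. Every term on the right either involves $\bot$ or is an entry with a shorter first argument, so its value is already known.

The entries are at most $3^n$, because every pattern in $P(x)$ arises by replacing each character $a$ of $x$ with one of $\varepsilon$, $a$, $\star a$, and then appending $\star$. Thus evaluating (2) takes at most $2n$ additions and subtractions of $O(n)$-bit integers, which is $O(n^2)$ time.

To locate the terms of (2), take each $z\in\{x,x',y\}$ and compare $x$ with $z$ character by character from each starting position of $z$, trying the positions from left to right. The first time a prefix $w$ of $x$ is matched, record $z/w$. Prefixes that are never matched get $\bot$. This also takes $O(n^2)$ time.

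The table has $O(n^2)$ entries, each costing $O(n^2)$ time and $O(n)$ space, and $K(s,t)$ is one of them. $\square$

This completes the proof of the main theorem. For the weighted kernels $K'$, $K''_\ell$ and $K'''_r$, the time bounds stated in [2] are exponential in $n$, $\ell$ and $r$, respectively. The argument above removes this dependence.

**Theorem 2.** *If $|s|,|t|\le n$, then $K'(s,t)$, $K''_\ell(s,t)$ and $K'''_r(s,t)$ can be computed with $O(n^3)$, $O(\ell n^3)$ and $O(rn^3)$ arithmetic operations, respectively, together with $O(n^4)$ operations on characters and positions.*

*Proof.* A common pattern has length at most $2n+1$ and at most $n$ blocks, so we may assume $\ell\le 2n+1$ and $r\le n$. Choose a block cost $c(w)$ and a budget $B$ as follows:

- for $K'$, take $c(w)=0$ and $B=0$;
- for $K''_\ell$, take $c(w)=|w|+1$ and $B=\ell-1$;
- for $K'''_r$, take $c(w)=1$ and $B=r+1$.

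Let $N_b(x,y)$ and $W_b(x,y)$ be the number and the total weight of the patterns in $P(x)\cap P(y)$ whose block costs sum to at most $b$. Both are $0$ if $b<0$ or an argument is $\bot$. The desired value is $W_B(s,t)$. For $b\ge0$, the decomposition in Lemma 1 gives
$$
\begin{aligned}
N_b(x,y)&=1+\sum_{w\in\Sigma^+}N_{b-c(w)}(x/w,y/w),\\
W_b(x,y)&=\sum_{w\in\Sigma^+}\Bigl(W_{b-c(w)}(x/w,y/w)+\lambda^{|w|}N_{b-c(w)}(x/w,y/w)\Bigr).
\end{aligned}
$$
Each summand depends on $x$ only through $x/w$. As in (2), subtracting the equations for $(x',y)$ leaves only the terms in which $w$ is a prefix of $x$.

Precompute $\lambda,\dots,\lambda^n$, and fill the tables for $0\le b\le B$ in increasing order of $|x|$, starting from $N_b(\varepsilon,y)=1$ and $W_b(\varepsilon,y)=0$. There are $O((B+1)n^2)$ entries, each requiring $O(n)$ arithmetic operations and lookups. The terms are located once for each pair $(x,y)$, as in Theorem 1, in $O(n^4)$ time overall. $\square$

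For fixed rational $\lambda=\alpha/\beta$, all these values can be stored as $O(n)$-bit integers over the common denominator $\beta^n$. The three weighted kernels are then exactly computable in polynomial time.

## 5 A Worked Example

Table 1 shows the values computed by the algorithm of Theorem 1 for $s=aba$ and $t=aab$.

**Table 1.** The values $K(x,y)$ for suffixes $x$ of $aba$ and $y$ of $aab$.

| $x\backslash y$ | $\varepsilon$ | $b$ | $ab$ | $aab$ |
|---|---|---|---|---|
| $\varepsilon$ | 1 | 1 | 1 | 1 |
| $a$ | 1 | 1 | 2 | 2 |
| $ba$ | 1 | 2 | 3 | 3 |
| $aba$ | 1 | 2 | 5 | 6 |

The nonempty prefixes of $s$ that occur in $t$ are $a$ and $ab$, so (2) gives
$$K(aba,aab)=K(ba,aab)+\bigl(K(ba,ab)-K(\varepsilon,ab)\bigr)+\bigl(K(a,\varepsilon)-K(\bot,\varepsilon)\bigr)=3+2+1=6.$$
The six common patterns are $\star$, ${\star}a{\star}$, ${\star}b{\star}$, ${\star}a{\star}a{\star}$, ${\star}a{\star}b{\star}$ and ${\star}ab{\star}$.

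## 6 Conclusions and Future Work

The theorem of Narisawa et al. follows from leftmost matching and one subtraction. The resulting recurrence replaces the wildcard DAWG, its construction and the product automaton with a table indexed by pairs of suffixes. It saves a factor of $n$ in time and $n^2$ in space, and it extends to the weighted kernels.

Our algorithm for $K$ performs $O(n^3)$ additions and subtractions of counts. We do not know whether $O(n^2)$ suffice. We have not run experiments, and it remains to be tested how far the recurrence extends the range of text lengths for which these kernels are practical.

## References

1. Lodhi, H., Saunders, C., Shawe-Taylor, J., Cristianini, N., Watkins, C.: Text classification using string kernels. Journal of Machine Learning Research **2** (2002) 419–444
2. Narisawa, K., Bannai, H., Hatano, K., Inenaga, S., Takeda, M.: String kernels based on variable-length-don't-care patterns. In: Proc. Discovery Science (2008)
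3. Inenaga, S., Takeda, M., Shinohara, A., Hoshino, H., Arikawa, S.: The minimum DAWG for all suffixes of a string and its applications. In: Proc. CPM. LNCS 2373 (2002) 153–167
4. Inenaga, S., Shinohara, A., Takeda, M., Bannai, H., Arikawa, S.: Space-economical construction of index structures for all suffixes of a string. In: Proc. MFCS. LNCS 2420 (2002) 341–352
5. Baeza-Yates, R.A.: Searching subsequences. Theoretical Computer Science **78** (1991) 363–376
6. Kucherov, G., Rusinowitch, M.: Matching a set of strings with variable length don't cares. Theoretical Computer Science **178** (1997) 129–154
7. Elzinga, C.H., Rahmann, S., Wang, H.: Algorithms for subsequence combinatorics. Theoretical Computer Science **409** (2008) 394–404
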